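\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Obs}[Thm]{Observation}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\EX}[2]{\mbox{$#1$-\textnormal{\textsc{Min-Excess}}$(#2)$}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximating Consensus Clustering above the Majority Bound
with a Fixed Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus Clustering asks for a partition that has the fewest pairwise
disagreements with $l$ input partitions. When the output may contain at most
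$k$ sets, for a constant $k$, the problem has a polynomial time approximation
scheme (PTAS). Much of the cost, however, may be unavoidable, since on each
pair every solution disagrees at least with the minority of the inputs. We ask
how well the remaining cost, the \emph{excess}, can be approximated. For fixed
$k,l\ge2$ we show that, unless $\mathrm{P}=\mathrm{NP}$, the excess has a PTAS
if and only if $k=2$, or $l=2$, or $l$ is odd. In all other cases we give a
$(2+\epsilon)$-approximation and prove that the problem is as hard to
approximate as Multiway Cut. Exact optimization is NP-hard already for two
clusters and two input partitions. If either $k$ or $l$ is part of the input,
no finite ratio is possible in general.
\end{abstract}

\section{Introduction}

Repeated experiments on the same set of genes rarely produce the same
clustering. Filkov and Skiena~\cite{FS} proposed to integrate the outcomes by
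solving \textsc{Minimum Consensus Clustering}. Each of $l$ experiments gives a
partition of the genes, and one looks for a partition that minimizes the total
number of pairwise disagreements with them. The problem is easy for two input
partitions and APX-hard for three~\cite{BDDJ}. The approximation ratio
$\frac43$ of~\cite{ACN} has recently been improved to $1.21$~\cite{Azgor}.

Bonizzoni, Della Vedova and Dondi~\cite{BDD} studied the restriction
$k$-\textsc{Min-CC}$(l)$, in which the output has at most $k$ sets. They proved
it NP-hard for $l=3$, and they obtained a PTAS for every fixed $k$ by adapting
the scheme of Giotis and Guruswami~\cite{GG} for \textsc{Minimum Correlation
Clustering}. Another PTAS is due to Coleman and Wirth~\cite{CW}.

These guarantees are relative to a cost that includes a term on which the
algorithm has no influence. A pair that is co-clustered in $s$ inputs costs at
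least $\min\{s,l-s\}$ in every solution. The sum of these minima is a standard
lower bound (see e.g.~\cite{Azgor}), which we call the \emph{majority bound}.
It can hide all the differences that matter. Suppose that two uninformative
experiments are added to an instance on $n$ elements: one puts all elements
together, and the other separates them all. The ranking of the solutions does
not change, but every cost grows by $\binom n2$, and a PTAS may now commit an
error of order $\epsilon n^2$ however clean the original data were.

We therefore ask whether the PTAS survives when the majority bound is
subtracted from the cost. We call the difference the \emph{excess}. A
$\rho$-approximation for the excess is also a $\rho$-approximation for the
cost, and the excess is not affected by the two experiments above. We answer
the question for all fixed $k,l\ge2$.
\begin{itemize}
\item If $k=2$, or $l=2$, or $l$ is odd, the excess has a deterministic PTAS.
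\item If $k\ge3$ and $l\ge4$ is even, it is APX-hard, but it has a
deterministic $(2+\epsilon)$-approximation for every $\epsilon>0$.
\end{itemize}
We also prove NP-hardness for all $k,l\ge2$, which lowers the number of
partitions needed in~\cite{BDD} to the smallest possible. Finally, both
parameters have to be bounded: it is NP-complete to decide whether the optimal
excess is zero when $k=3$ and $l$ is unbounded, and also when $l=4$ and $k$ is
unbounded.

Minimizing the excess is a weighted \textsc{Minimum Correlation Clustering}
problem, where the weight of a pair is its majority margin. If $l$ is odd, no
margin is zero. The problem is then \emph{rigid} in the sense of Karpinski and
Schudy~\cite{KS}, whose randomized scheme applies, so in this case we add only
determinism. Our contribution lies in the case of even $l$. Tied pairs have
weight zero, and the other pairs can encode an arbitrary sparse graph, so the
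methods for dense instances do not suffice. For general weights, the ratio
known for two clusters is $O(\sqrt{\log n})$~\cite{ACMM}, while for three
clusters no finite ratio is possible unless $\mathrm{P}=\mathrm{NP}$.

The closest result on sparse instances that we know is due to Chekuri and
Madan~\cite{CM}. They reduce \textsc{Multicut} to uniform metric
labeling~\cite{KT}, and obtain ratio $2$, when the pairs to be separated
contain no large induced matching. Their separation constraints are mandatory.
Ours can be violated at a price, which is quadratic in the assignment and is
not preserved by the correlated rounding used for metric labeling. We show
that each optimal cluster has a \emph{core}, inside which no pair has a
majority for separation, and outside which correlation is not needed. We can
then use the exponential clocks of Buchbinder, Naor and Schwartz~\cite{BNS}
inside the cores, and independent rounding, as in Arora, Karger and
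Karpinski~\cite{AKK}, outside them.

\section{The problem}
\label{sec:problem}

Let $\pi_1,\dots,\pi_l$ be partitions, not necessarily distinct, of a universe
$V$ of $n$ elements. We call their sets \emph{blocks}, and we reserve the word
\emph{cluster} for the sets of a solution. Equal sets in different input
partitions count as different blocks, so each element lies in exactly $l$
blocks. Let $s(u,v)$ be the number of blocks containing both $u$ and $v$; in
particular $s(u,u)=l$. The \emph{margin} of the pair is
\[
w(u,v)=2s(u,v)-l .
\]
For a real number $a$ we write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

The cost of a partition $\pi$ is $\cost(\pi)=\sum_i d(\pi,\pi_i)$, where
$d(\pi,\pi_i)$ counts the unordered pairs that one of the two partitions joins
and the other separates. Thus a pair pays $l-s(u,v)$ if $\pi$ co-clusters it,
and $s(u,v)$ otherwise.

\begin{Def}
The \emph{majority bound} is $\LB=\sum_{\{u,v\}}\min\{s(u,v),l-s(u,v)\}$,
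where the sum is over pairs of distinct elements. The \emph{excess} of $\pi$ is
\[
\exc(\pi)=\cost(\pi)-\LB
=\sum_{\{u,v\}\text{ co-clustered}}w^-(u,v)
+\sum_{\{u,v\}\text{ separated}}w^+(u,v).
\]
Given $l$ partitions, the problem \EX{k}{l} asks for a partition with at most
$k$ clusters and minimum excess. We denote this minimum by $\OPT$.
\end{Def}

The problems \EX{k}{l} and $k$-\textsc{Min-CC}$(l)$ have the same optimal
solutions. We write a solution as $(C_1,\dots,C_k)$, allowing empty clusters,
and we say that the elements of $C_c$ have \emph{label} $c$. Two elements are
\emph{twins} if they lie in the same $l$ blocks. The next fact is standard
(compare~\cite[Observation~4.1]{BDD}).

\begin{Obs}
\label{obs:twins}
Any solution can be transformed in polynomial time, without increasing its
excess, into a solution that separates no twins.
\end{Obs}

\begin{proof}
Independently for each class of twins, choose a member uniformly at random and
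give its label to the whole class. Pairs inside a class now contribute nothing
to the excess, and the expected contribution of the pairs between two classes
is unchanged. The choices can be fixed by conditional expectations.
\end{proof}

For $l=1$ it follows that we only have to distribute whole blocks among the
clusters. The excess then depends only on the cluster sizes, and dynamic
programming over the $(n+1)^k$ size vectors finds the optimum. The case $k=1$
is trivial. From now on $k,l\ge2$.

\section{The approximation algorithm}
\label{sec:algorithm}

Fix $0<\epsilon\le1$ and let $\eta=\epsilon/(10l)$. The algorithm guesses a
constant number of blocks, which we call \emph{marked}, and divides the
objective into two parts. The first part involves only marked blocks and is
determined by a constant number of cardinalities, which are guessed as well.
The second part is the weight of a cut, and it is minimized by a linear
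program. The fractional solution is then rounded so that the first part does
not increase in expectation.

Given a set $M$ of marked blocks, let $s_M(u,v)$ be the number of marked
blocks containing both $u$ and $v$. Define, also for $u=v$,
\[
w_M(u,v)=2s_M(u,v)-l,\qquad r(u,v)=w^+(u,v)-w_M^+(u,v).
\]
Since $w_M\le w$, we have $w_M^-\ge w^-$ and $0\le r\le l$. Let $E$ be the set
of unordered pairs $uv$ of distinct elements with $r(u,v)>0$. Each pair in $E$
shares an unmarked block.

The \emph{type} of an element is the set of marked blocks containing it. There
are at most $(|M|+1)^l$ types, and $w_M(u,v)$ depends only on the types of $u$
and $v$. We identify a type $\tau$ with the set of its elements, and we write
$w_M(\tau,v)$ for the common value of $w_M(u,v)$ over $u\in\tau$.

A \emph{core} is either the empty set or, if $l$ is even, the intersection of
$l/2$ distinct marked blocks. Consequently
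\begin{equation}
\label{eq:core}
w_M(u,v)\ge0\quad\text{whenever $u$ and $v$ lie in a common core.}
\end{equation}

A \emph{guess} consists of a set $M$ of at most $b$ blocks, cores
$G_1,\dots,G_k$, and an integer $n_{\tau,c}\in\{0,\dots,n\}$ for each type
$\tau$ and label $c$. The constant $b=k(l/\eta)^{O(l)}$ is fixed in the proof
of Lemma~\ref{lem:feasible}. Given a guess, put
\[
\sigma_c(v)=\sum_\tau n_{\tau,c}\,|w_M(\tau,v)|,\qquad
N_c(v)=\{u: uv\in E,\ \{u,v\}\not\subseteq G_c,\ \sigma_c(u)\le\sigma_c(v)\}.
\]

The linear program has a probability vector $x_u=(x_u(1),\dots,x_u(k))$ for
each $u\in V$. For each $uv\in E$ it has a probability distribution
$y_{uv}(\cdot,\cdot)$ on pairs of labels, whose marginals are required to be
$x_u$ and $x_v$. We abbreviate its diagonal entry $y_{uv}(c,c)$ to
$y_{uv}(c)$, and we put $\Delta_{uv}=1-\sum_c y_{uv}(c)$. The program
minimizes
\[
L=\sum_{uv\in E}r(u,v)\,\Delta_{uv}
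\]
under the further constraints
\begin{align}
\sum_{u\in\tau}x_u(c)&=n_{\tau,c}
&&\text{for all $\tau$ and $c$,}\label{eq:counts}\\
\sum_{u\in N_c(v)}y_{uv}(c)&\le\eta\,\sigma_c(v)\,x_v(c)
&&\text{for all $v$ and $c$.}\label{eq:degree}
\end{align}
The part of the objective that involves only marked blocks is
\[
Q=\frac12\sum_{(u,v)\in V\times V}
\Bigl(w_M^-(u,v)\ip{x_u}{x_v}+w_M^+(u,v)\bigl(1-\ip{x_u}{x_v}\bigr)\Bigr).
\]
This sum includes the terms with $u=v$, which are nonnegative.
By~\eqref{eq:counts}, the sum of $\ip{x_u}{x_v}$ over $u\in\tau$ and
$v\in\tau'$ equals $\sum_c n_{\tau,c}n_{\tau',c}$. Hence $Q$ depends only on
the guess, and not on the feasible solution.

The procedure is given as Algorithm~\ref{alg:main}. The case $l=2$ uses a
simpler rounding. We describe it, together with the derandomization, at the
end of the section.

\begin{algorithm}[ht]
\KwIn{Partitions $\pi_1,\dots,\pi_l$ of $V$}
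\KwOut{A partition of $V$ with at most $k$ clusters}
\ForEach{guess whose linear program is feasible}{
  Compute an optimal solution $(x,y)$ of the program\;
  Draw independent exponential variables $\xi_1,\dots,\xi_k$ of mean $1$\;
  \ForEach{$u\in V$}{
    Draw a tentative label $c$ from $x_u$, independently of everything else\;
    \eIf{$u\notin G_c$}{
      Give $u$ the label $c$\;
    }{
      Give $u$ the label $j$ that minimizes $\xi_j/x_u(j)$ among those with
      $u\in G_j$ and $x_u(j)>0$\;
    }
  }
}
Return the solution of smallest excess among those found\;
\caption{CoreRounding$(k,\epsilon)$}
\label{alg:main}
\end{algorithm}

\subsection{Analysis of the Algorithm}

The analysis rests on two lemmas about an arbitrary set $C\subseteq V$, which
will be a cluster of an optimal solution. The first says that a few blocks
determine the negative margins between any element and $C$ up to a small
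\emph{relative} error.

\begin{Lem}
\label{lem:negative}
For every $C\subseteq V$ there is a set $M'$ of at most $l(2l^2/\eta)^l$
blocks such that, for every $M\supseteq M'$ and every $u\in V$,
\[
\sum_{v\in C}w_M^-(u,v)\le(1+\eta)\sum_{v\in C}w^-(u,v).
\]
\end{Lem}

\begin{proof}
Let $\delta=\eta/(2l)$. For a set $a$ of blocks define
\[
\varphi_a(v)=\bigl(l-2\,|\{B\in a:v\in B\}|\bigr)^+,\qquad
\Phi(a)=\sum_{v\in C}\varphi_a(v).
\]
A block $B$ is \emph{heavy} for $a$ if
$\sum_{v\in B\cap C}\varphi_a(v)>\delta\Phi(a)$. As each element lies in $l$
blocks, at most $l/\delta$ blocks are heavy for $a$. Call the empty set
\emph{reachable}. If $a$ is reachable, $|a|<l$, and $B\notin a$ is heavy for
$a$, call $a\cup\{B\}$ reachable too. Let $M'$ be the union of all reachable
sets. Then $|M'|\le\sum_{j=1}^l(l/\delta)^j\le l(2l^2/\eta)^l$.

Given $u$, let $a$ be maximal among the reachable sets all of whose blocks
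contain $u$. By maximality, no block outside $a$ that contains $u$ is heavy
for $a$ (if $|a|=l$, no block outside $a$ contains $u$). If $v$ lies in none
of these at most $l$ blocks, then $w^-(u,v)=\varphi_a(v)$. Therefore
\[
\sum_{v\in C}w^-(u,v)\ge(1-l\delta)\Phi(a)=(1-\eta/2)\Phi(a).
\]
On the other hand, the blocks of $a$ are marked and contain $u$, so
$w_M^-(u,v)\le\varphi_a(v)$ for all $v$. The lemma follows from
$1/(1-\eta/2)\le1+\eta$.
\end{proof}

The second lemma provides the core and justifies
constraint~\eqref{eq:degree}. Its proof is a robust form of the classical
covering argument for intersecting families~\cite{EKR}.

\begin{Lem}
\label{lem:core}
For every $C\subseteq V$ there are a set $M''$ of $2^{O(l)}/\eta$ blocks and a
core $G$, defined by blocks of $M''$, with the following property. Let
$M\supseteq M''$ be the set of marked blocks, and let
$\sigma(v)=\sum_{z\in C}|w_M(z,v)|$. Then for every $v\in C$ at most
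$\eta\,\sigma(v)$ elements $u\in C$ satisfy all of the conditions
\begin{equation}
\label{eq:three}
\text{$u$ and $v$ share an unmarked block,}\qquad
\{u,v\}\not\subseteq G,\qquad \sigma(u)\le\sigma(v).
\end{equation}
\end{Lem}

\begin{proof}
Let $R=l2^l$. We first find $G$ and sets $A_0,\dots,A_R\subseteq C$ such that,
once at most $(R+1)l$ suitable blocks are marked, the following holds.
\begin{quote}
$(*)$ If $u,v\in C$ and $\{u,v\}\not\subseteq G$, then $u$ lies in a set $A_j$
with $|A_j|\le2^l\max\{\sigma(u),\sigma(v)\}$.
\end{quote}
If $l$ is odd, all values of $w_M$ are odd, so $\sigma(v)\ge|C|$ for every
$v$. We take $A_0=C$, and we let $G$ and the other sets be empty.

Now let $l=2h$. Call the intersection of $h+1$ distinct blocks a
\emph{clique}. Choose at most $R$ cliques so that the set $A_0$ of elements of
$C$ that they leave uncovered is as small as possible. Let $A_1,\dots,A_R$ be
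their intersections with $C$, padded with empty sets, and mark the blocks that
define them. If $j\ge1$ and $u\in A_j$, then $w_M(z,u)\ge2$ for all
$z\in A_j$, and so $\sigma(u)\ge|A_j|$. This proves $(*)$ when $u\notin A_0$.

Consider the set
\[
Z=\bigl\{z\in C:\ |\{v\in C:s(z,v)<h\}|<2^{-l}|A_0|\bigr\}.
\]
Every $z\in C\setminus Z$ has $\sigma(z)\ge2^{-l}|A_0|$, because $s(z,v)<h$
implies $w_M(z,v)\le-2$. So $(*)$ also holds for $u\in A_0$, provided that
$G\supseteq Z$. If $Z$ is empty, take $G=\emptyset$. Otherwise fix $z_0\in Z$.
We claim that some $h$ of the blocks of $z_0$ all contain $Z$. We can then
mark them and let $G$ be their intersection.

Suppose that the claim fails. For each set $a$ of $h$ blocks of $z_0$, choose
$z_a\in Z$ outside $\bigcap a$. Let $v\in C$ share at least $h$ blocks with
$z_0$ and with each $z_a$. Then $v\in\bigcap a$ for some $a$. Since $z_a$ lies
in at most $h-1$ blocks of $a$, the elements $v$ and $z_a$ share a block
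$B\notin a$. Thus $v$ lies in the clique $B\cap\bigcap a$. As $B$ is a block
of $z_a$, there are at most $l\binom lh\le R$ cliques of this form. Any
element of $C$ that they leave uncovered shares fewer than $h$ blocks with
$z_0$ or with some $z_a$. These are at most $\binom lh+1\le2^l$ members of
$Z$, so fewer than $|A_0|$ elements are uncovered. This contradicts the choice
of $A_0$, and $(*)$ is proved.

Finally let $\delta=\eta/(l2^l(R+1))$, and mark every block that contains more
than $\delta|A_j|$ elements of some $A_j$. There are at most $(R+1)l/\delta$
such blocks. Let $M''$ consist of all the blocks marked in this proof. Fix
$v\in C$. By $(*)$, an element $u$ satisfying~\eqref{eq:three} lies in a set
$A_j$ of size at most $2^l\sigma(v)$. It also lies in one of the at most $l$
unmarked blocks of $v$. The number of such elements is thus at most
$(R+1)\,l\,\delta\,2^l\sigma(v)=\eta\,\sigma(v)$.
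\end{proof}

Both lemmas remain true when more blocks are marked, so we can apply them to
all the clusters of a solution at once.

\begin{Lem}
\label{lem:feasible}
For some guess the linear program is feasible and its optimal value $L$
satisfies $Q+L\le(1+\eta)\OPT$.
\end{Lem}

\begin{proof}
Let $(C_1,\dots,C_k)$ be optimal. Let $M$ be the union of the sets given by
Lemmas~\ref{lem:negative} and~\ref{lem:core} for these clusters, and let
$b=k(l/\eta)^{O(l)}$ be $k$ times the sum of the two size bounds. Let $G_c$ be
the core obtained for $C_c$, and let $n_{\tau,c}=|\tau\cap C_c|$.

Take the integral $(x,y)$ that describes the optimal solution. It
satisfies~\eqref{eq:counts}. For $v\notin C_c$ both sides
of~\eqref{eq:degree} vanish. For $v\in C_c$ the constraint follows from
Lemma~\ref{lem:core}, since $\sigma_c$ is the function $\sigma$ of that lemma
for $C=C_c$. For this feasible solution,
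\[
Q+L=\frac12\sum_c\sum_{u,v\in C_c}w_M^-(u,v)
+\sum_{\{u,v\}\text{ separated}}\bigl(w_M^+(u,v)+r(u,v)\bigr).
\]
By Lemma~\ref{lem:negative} and $w^-(u,u)=0$, the first term is at most
$1+\eta$ times the sum of $w^-$ over the co-clustered pairs. The second term
is the sum of $w^+$ over the separated pairs.
\end{proof}

We now fix a guess and a feasible solution $(x,y)$, and we study the rounding.
Given distinct elements $u,v$, call a label $c$ \emph{inner} if $u,v\in G_c$,
and \emph{outer} otherwise. Let $P_{uv}(c)$ be the probability that both
elements receive the label $c$. For $uv\in E$ put
\[
Y_{uv}=\sum_{c\text{ inner}}y_{uv}(c),\qquad
\lambda_{uv}=\sum_{c\text{ outer}}y_{uv}(c)\bigl(1-\max\{x_u(c),x_v(c)\}\bigr).
\]
The quantity $\lambda_{uv}$ will bound the loss caused by rounding the outer
labels independently. The total loss can be charged to $Q$, in the spirit of
the rigidity argument of~\cite{KS}.

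\begin{Lem}
\label{lem:loss}
$\sum_{uv\in E}\lambda_{uv}\le2\eta Q$.
\end{Lem}

\begin{proof}
If $c$ is outer for $uv\in E$, then $u\in N_c(v)$ or $v\in N_c(u)$.
By~\eqref{eq:degree},
\[
\sum_{uv\in E}\lambda_{uv}
\le\sum_{v,c}(1-x_v(c))\sum_{u\in N_c(v)}y_{uv}(c)
\le\eta\sum_{v,c}x_v(c)(1-x_v(c))\,\sigma_c(v).
\]
By~\eqref{eq:counts}, $\sigma_c(v)=\sum_u x_u(c)(w_M^-(u,v)+w_M^+(u,v))$.
Bound $x_v(c)(1-x_v(c))$ by $x_v(c)$ in the terms with $w_M^-$, and by
$1-x_v(c)$ in the terms with $w_M^+$. Summing over $c$ gives
$w_M^-(u,v)\ip{x_u}{x_v}+w_M^+(u,v)(1-\ip{x_u}{x_v})$ for each ordered pair
$(u,v)$, and these add up to $2Q$.
\end{proof}

\begin{Lem}
\label{lem:joint}
Let $u\ne v$. If $c$ is outer, then $P_{uv}(c)=x_u(c)x_v(c)$. If $c$ is inner,
then $P_{uv}(c)\ge x_u(c)x_v(c)$ and, when $uv\in E$, also
$P_{uv}(c)\ge Y_{uv}\,y_{uv}(c)$.
\end{Lem}

\begin{proof}
Let $p_j=x_u(j)$ if $u\in G_j$ and $p_j=0$ otherwise, and let
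$\alpha=\sum_jp_j$. Define $q_j$ and $\beta$ in the same way for $v$. The
element $u$ uses the variables $\xi_j$ with probability $\alpha$, and in that
case it receives the label $j$ with probability $p_j/\alpha$. So its final
label has distribution $x_u$, and likewise for $v$.

Let $c$ be outer, say $u\notin G_c$. Then $u$ receives $c$ exactly when its
tentative label is $c$. This event is independent of the final label of $v$,
which proves the first statement.

Let $c$ be inner. We may assume $p_c,q_c>0$, as otherwise both lower bounds
are zero. Both elements use the variables $\xi_j$ with probability
$\alpha\beta$. They then both receive $c$ exactly when
$\xi_j\ge\xi_c\max\{p_j/p_c,q_j/q_c\}$ for all $j\ne c$, up to ties of
probability zero. Integrating over $\xi_c$ gives
\begin{equation}
\label{eq:clock}
P_{uv}(c)=\frac{\alpha\beta}{D},\qquad\text{where }
D=\sum_j\max\Bigl\{\frac{p_j}{p_c},\frac{q_j}{q_c}\Bigr\}.
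\end{equation}
We have $D\le\alpha/p_c+\beta/q_c-1\le\alpha\beta/(p_cq_c)$, because
$(\alpha/p_c-1)(\beta/q_c-1)\ge0$. Thus $P_{uv}(c)\ge p_cq_c=x_u(c)x_v(c)$.

For the last statement assume $y_{uv}(c)>0$ and write $Y=Y_{uv}$. Every inner
label $j$ has $y_{uv}(j)\le\min\{p_j,q_j\}$. Hence $\alpha,\beta\ge Y$ and
\[
D\,y_{uv}(c)\le\sum_j\max\{p_j,q_j\}\le\alpha+\beta-Y\le\frac{\alpha\beta}{Y},
\]
where the last step is $(\alpha-Y)(\beta-Y)\ge0$. Now apply~\eqref{eq:clock}.
\end{proof}

\begin{Lem}
\label{lem:cut}
Let $\rho=1$ if $k=2$ or $l$ is odd, and let $\rho=2$ otherwise. Each pair
$uv\in E$ is separated with probability at most
$\rho\Delta_{uv}+2\lambda_{uv}$.
\end{Lem}

\begin{proof}
We drop the subscript $uv$. Since $y(c)\le\min\{x_u(c),x_v(c)\}$,
\begin{equation}
\label{eq:cov}
y(c)-x_u(c)x_v(c)\le y(c)\bigl(1-\max\{x_u(c),x_v(c)\}\bigr).
\end{equation}
Let $Y'$ be the sum of $y(c)$ over the outer labels, so that $\Delta+Y+Y'=1$.
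By Lemma~\ref{lem:joint} and~\eqref{eq:cov}, the pair is separated with
probability at most
\[
1-Y^2-(Y'-\lambda)=\Delta+Y(1-Y)+\lambda=(1+Y)\Delta+YY'+\lambda .
\]
Both $x_u$ and $x_v$ put mass at least $Y$ on inner labels. Hence
$1-\max\{x_u(c),x_v(c)\}\ge Y$ for every outer $c$, and $YY'\le\lambda$. This
gives the bound $(1+Y)\Delta+2\lambda\le2\Delta+2\lambda$. If $l$ is odd, all
cores are empty, so $Y=0$ and the bound is $\Delta+2\lambda$.

It remains to treat $k=2$. If both labels are inner, then in~\eqref{eq:clock}
we have $\alpha=\beta=1$ and $D=1/\min\{x_u(c),x_v(c)\}$ whenever this minimum
is positive. So $P(c)\ge y(c)$ for both labels, and the pair is separated with
probability at most $\Delta$. Suppose instead that some label is outer.
Because $y$ is the diagonal of a distribution on $\{1,2\}^2$ with marginals
$x_u$ and $x_v$, the difference $\kappa=y(c)-x_u(c)x_v(c)$ is the same for
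$c=1$ and $c=2$. Applying~\eqref{eq:cov} to an outer label gives
$\kappa\le\lambda$. By Lemma~\ref{lem:joint}, the pair is separated with
probability at most $1-\ip{x_u}{x_v}=\Delta+2\kappa\le\Delta+2\lambda$.
\end{proof}

We can now complete the analysis.

\begin{Thm}
\label{thm:algorithm}
There is a deterministic algorithm for \EX{k}{l} that runs in time
$n^{(kl/\epsilon)^{O(l^2)}}$ and has ratio $2+\epsilon$. Its ratio is
$1+\epsilon$ if $k=2$, or $l=2$, or $l$ is odd.
\end{Thm}

\begin{proof}
Consider the guess of Lemma~\ref{lem:feasible}. By Lemma~\ref{lem:joint},
distinct elements $u,v$ are co-clustered with probability at least
$\ip{x_u}{x_v}$. If $w_M(u,v)<0$, then all labels are outer
by~\eqref{eq:core}, and the probability is exactly $\ip{x_u}{x_v}$. Using
$w^-\le w_M^-$ and $w^+=w_M^+ +r$, and then Lemmas~\ref{lem:cut},
\ref{lem:loss} and~\ref{lem:feasible}, the expected excess is at most
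\[
Q+\sum_{uv\in E}r(u,v)\,(\rho\Delta_{uv}+2\lambda_{uv})
\le Q+\rho L+4l\eta Q
\le(\rho+4l\eta)(1+\eta)\OPT\le(\rho+\epsilon)\OPT .
\]

We remove the randomness as follows. For all elements at once, the labels
selected by $\xi$ are determined by the position of each ratio $\xi_c/\xi_j$
among the at most $n$ numbers $x_u(c)/x_u(j)$ with $x_u(c),x_u(j)>0$. We
enumerate the at most $(n+1)^{k^2}$ combinations of positions, discarding
those that do not determine a selection. For each remaining combination the
final labels are independent, and we fix the tentative labels by conditional
expectations. The best outcome is no worse than the expectation above.

If $l=2$ we round differently. Replace each $x_u$ by the average of the
vectors in its class of twins. Twins have the same type,
so~\eqref{eq:counts} and the value of $Q$ are preserved. Give each class a
single label, drawn independently from its vector. Twins then contribute
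nothing to the excess. Any other pair has $w(u,v)\le0$, and contributes at
most $w_M^-(u,v)\ip{x_u}{x_v}$ in expectation. The expected excess is at most
$Q\le(1+\eta)\OPT$, and conditional expectations again apply.

There are at most $(ln+1)^b$ choices for $M$, at most $(b+2)^{kl}$ choices for
the cores, and at most $(n+1)^{k(b+1)^l}$ choices for the integers
$n_{\tau,c}$. We may assume that $1/\epsilon$ is an integer, so each linear
program has polynomial size. The running time follows from
$b=k(l/\eta)^{O(l)}$.
\end{proof}

\section{NP-hardness and APX-hardness}
\label{sec:hardness}

In this section we show that the approximation schemes of
Theorem~\ref{thm:algorithm} cannot be replaced by exact algorithms, that no
other case has a PTAS, and that both $k$ and $l$ must be bounded. We denote by
$\top$ the partition $\{V\}$ and by $\bot$ the partition into singletons.

\begin{Obs}
\label{obs:padding}
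Adding $\top$ and $\bot$ to an instance changes no margin between distinct
elements, and hence does not change the excess of any solution.
\end{Obs}

Our first reduction simplifies the one in~\cite{BDD}, and it needs only two
partitions.

\begin{Thm}
\label{thm:np}
For all fixed $k,l\ge2$, the problems \EX{k}{l} and
$k$-\textnormal{\textsc{Min-CC}}$(l)$ are NP-hard.
\end{Thm}

\begin{proof}
We reduce from \textsc{Min Bisection}, which is NP-hard~\cite{GJS}. Let $H$
have an even number $N$ of vertices and $m$ edges. Put $q=m+2$ and $T=Nq/2$.
The universe consists of a \emph{row} of $q$ elements for each vertex, and of
$k-2$ further rows of $T$ elements each, so $n=kT$. The first $l-1$ input
partitions are the partition into rows. For each edge, the last partition has
a block of two elements, one from the row of each endpoint. These blocks are
chosen disjoint, and its other blocks are singletons.

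If $\pi$ and $\pi'$ co-cluster $P$ and $P'$ pairs respectively, then
$d(\pi,\pi')$ is $P-P'$ plus twice the number of pairs that $\pi'$ joins and
$\pi$ separates. Hence, up to a term that does not depend on the solution, the
cost of $(C_1,\dots,C_k)$ is
\[
F=\frac l2\sum_{c=1}^k(|C_c|-T)^2+2(l-1)f_1+2f_2,
\]
where $f_1$ counts the separated pairs inside rows and $f_2$ counts the
separated edge blocks. A bisection that cuts $\mu$ edges gives a solution with
$F=2\mu\le2m$. Conversely, let $F\le2m$. No row is split, since that would
give $f_1\ge q-1>m$. So each $|C_c|-T$ is a multiple of $q$, and it is zero
because $q^2>2m$. Each of the $k-2$ further rows is therefore a cluster, and
the two remaining clusters define a bisection that cuts $F/2$ edges.
\end{proof}

Next we reduce from \textsc{Multiway Cut}. Given a graph $H$ with terminals
$t_1,\dots,t_k$, this problem asks for a labeling of the vertices with $k$
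labels that gives distinct labels to the terminals and cuts the fewest edges.
It is APX-hard for every fixed $k\ge3$~\cite{DJPSY}.

Let $H$ have $m\ge1$ edges and no isolated nonterminal, and let $W$ be a
positive integer. For each edge $e$ and each endpoint $v$ of $e$, the universe
contains a \emph{port} $X_{v,e}$ of $W$ elements. For each terminal $t_i$ it
contains an \emph{anchor} $U_i$ of $mW^2$ elements and a single element $p_i$,
called a \emph{pin}. The four input partitions are as follows.
\begin{enumerate}
\item $\pi_1=\top$.
\item In $\pi_2$ the pins are singletons, and all other elements form one
block.
\item $\pi_3$ has a block for each vertex $v$. It contains the ports $X_{v,e}$
and, if $v=t_i$, also $U_i\cup\{p_i\}$.
\item $\pi_4$ has a block $X_{u,e}\cup X_{v,e}$ for each edge $e=uv$, and a
block $U_i\cup\{p_i\}$ for each $i$.
\end{enumerate}
The margin of two elements that are not pins is twice the number of blocks of
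$\pi_3$ and $\pi_4$ that they share. The pin $p_i$ has margin $2$ with the
elements of $U_i$, margin $0$ with those of the ports at $t_i$, and margin
$-2$ with all other elements.

\begin{Lem}
\label{lem:multiway}
A multiway cut of $\mu$ edges gives a solution of excess at most
$2\mu W^2+4mW$. From a solution of excess $X$ one can compute in polynomial
time a multiway cut of at most $X/(2W^2)$ edges.
\end{Lem}

\begin{proof}
Given a labeling of $H$, give each block of $\pi_3$ the label of its vertex.
The two ports of a cut edge contribute $2W^2$. Each of the $2mW$ port elements
is co-clustered with exactly one pin, which contributes at most $2$. There are
no other contributions.

Conversely, consider a solution of excess $X$. If $X\ge2mW^2$, any multiway
cut will do. Otherwise we use Observation~\ref{obs:twins} to ensure that no
port or anchor is split. Each of the following would contribute at least
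$2mW^2$: separating $p_i$ from $U_i$, joining $p_i$ to another anchor, or
separating a port at $t_i$ from $U_i$. So the anchors have distinct labels,
and the ports at $t_i$ have the label of $U_i$. Give this label to $t_i$. For
each nonterminal $v$, choose one port at $v$ and give its label to $v$.

If an edge $e$ is cut, then either its two ports are separated, or one of them
is separated from the chosen port at the same nonterminal. In both cases we
have found a pair of ports that contributes $2W^2$. Distinct edges give
distinct pairs of ports, so at most $X/(2W^2)$ edges are cut.
\end{proof}

\begin{Thm}
\label{thm:apx}
Let $k\ge3$, and let $l\ge4$ be even. For every $\epsilon>0$, a polynomial
time $\rho$-approximation for \EX{k}{l} gives a polynomial time
$(\rho+\epsilon)$-approximation for \textnormal{\textsc{Multiway Cut}} with
$k$ terminals. In particular, \EX{k}{l} is APX-hard.
\end{Thm}

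\begin{proof}
By Observation~\ref{obs:padding} it suffices to consider $l=4$. Let $\mu$ be
the size of a minimum multiway cut. The case $\mu=0$ is a connectivity test,
so assume $\mu\ge1$, and take $W=\lceil2m\rho/\epsilon\rceil$. By
Lemma~\ref{lem:multiway} we obtain a cut of at most
$\rho(\mu+2m/W)\le(\rho+\epsilon)\mu$ edges.
\end{proof}

We end with the cases in which one parameter is unbounded.

\begin{Thm}
\label{thm:zero}
Deciding whether $\OPT=0$ is NP-complete if $k=3$ and $l$ is part of the
input, and also if $l=4$ and $k$ is part of the input. In these cases no
polynomial time algorithm has a finite ratio, unless
$\mathrm{P}=\mathrm{NP}$.
\end{Thm}

\begin{proof}
Membership in NP is clear. For the first case we adjust the margins one pair
at a time, as McGarvey~\cite{McG} did for rankings. Let $V$ be the vertex set
of a graph $H$. Start with two copies of $\bot$. For each nonadjacent pair
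$u,v$, add $\top$ and the partition whose only nonsingleton block is
$\{u,v\}$. Adjacent pairs now have margin $-2$, and nonadjacent pairs have
margin $0$. Thus $\OPT=0$ if and only if $H$ is $3$-colorable.

For the second case we reduce from \textsc{Vertex Cover}. Subdividing every
edge of a graph twice increases the size of a minimum vertex cover by exactly
the number of edges~\cite{Pol}. The resulting graph $H$ has no triangle. It is
properly colored by giving color $1$ to the original vertices, and colors $2$
and $3$ to the two new vertices on each edge. Let $V$ be the edge set of $H$.
For $i=1,2,3$, the blocks of $\pi_i$ are the stars at the vertices of color
$i$, together with singletons for the remaining edges. Let $\pi_4=\top$.

Two distinct edges have margin $0$ if they share a vertex, and margin $-2$
otherwise. So a solution has excess zero exactly when the edges in each
cluster pairwise intersect. As $H$ has no triangle, this means that each
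cluster lies in a star. Hence $\OPT=0$ if and only if $H$ has a vertex cover
of size at most $k$.
\end{proof}

For $k=2$, the first construction makes the excess equal to twice the number
of uncut edges of $H$. With unboundedly many partitions the problem thus
contains \textsc{Min UnCut}, and the PTAS is lost for two clusters as well.

\section{Conclusions}

We have determined, for every fixed number of clusters and of input
partitions, whether \textsc{Minimum Consensus Clustering} keeps its PTAS once
the majority bound is removed from the objective. The PTAS is lost exactly
when $k\ge3$ and $l\ge4$ is even. Even then a ratio of $2+\epsilon$ can be
achieved, whatever the values of the two constants.

We have not determined the best ratio in these cases. It lies between the
threshold of \textsc{Multiway Cut} with $k$ terminals and $2$. The exponent in
our running time is very large, and we do not know whether it can be made
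independent of $\epsilon$. It would also be interesting to know whether, for
fixed even $l\ge4$, the excess has a constant factor approximation when no
bound at all is imposed on the number of clusters.

\begin{thebibliography}{99}

\bibitem{ACMM} A.~Agarwal, M.~Charikar, K.~Makarychev, and Y.~Makarychev.
$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion,
and directed cut problems. In \emph{Proc.\ STOC}, 2005.

\bibitem{ACN} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent
information: ranking and clustering. \emph{J.\ ACM}, 55(5), 2008.

\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time
approximation schemes for dense instances of NP-hard problems.
\emph{J.\ Comput.\ Syst.\ Sci.}, 58(1), 1999.

\bibitem{Azgor} S.~R.~Azgor, D.~Chakraborty, K.~Chatterjee, D.~Das, and
T.-L.~Nguyen. Consensus clustering: online and fully dynamic.
arXiv:2612.11343, 2026.

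\bibitem{BDD} P.~Bonizzoni, G.~Della Vedova, and R.~Dondi. A PTAS for the
minimum consensus clustering problem with a fixed number of clusters.
arXiv:0907.1840, 2009.

\bibitem{BDDJ} P.~Bonizzoni, G.~Della Vedova, R.~Dondi, and T.~Jiang. On the
approximation of correlation clustering and consensus clustering.
\emph{J.\ Comput.\ Syst.\ Sci.}, 74(5), 2008.

\bibitem{BNS} N.~Buchbinder, J.~Naor, and R.~Schwartz. Simplex partitioning
via exponential clocks and the multiway cut problem. In \emph{Proc.\ STOC},
2013.

\bibitem{CM} C.~Chekuri and V.~Madan. Approximating multicut and the demand
graph. In \emph{Proc.\ SODA}, 2017. arXiv:1607.07200.

\bibitem{CW} T.~Coleman and A.~Wirth. A polynomial time approximation scheme
for $k$-consensus clustering. In \emph{Proc.\ SODA}, 2010.

\bibitem{DJPSY} E.~Dahlhaus, D.~S.~Johnson, C.~H.~Papadimitriou,
P.~D.~Seymour, and M.~Yannakakis. The complexity of multiterminal cuts.
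\emph{SIAM J.\ Comput.}, 23(4), 1994.

\bibitem{EKR} P.~Erd\H{o}s, C.~Ko, and R.~Rado. Intersection theorems for
systems of finite sets. \emph{Quart.\ J.\ Math.}, 12, 1961.

\bibitem{FS} V.~Filkov and S.~Skiena. Integrating microarray data by consensus
clustering. \emph{Int.\ J.\ Artif.\ Intell.\ Tools}, 13(4), 2004.

\bibitem{GJS} M.~R.~Garey, D.~S.~Johnson, and L.~Stockmeyer. Some simplified
NP-complete graph problems. \emph{Theoret.\ Comput.\ Sci.}, 1(3), 1976.

\bibitem{GG} I.~Giotis and V.~Guruswami. Correlation clustering with a fixed
number of clusters. \emph{Theory of Computing}, 2, 2006.

\bibitem{KS} M.~Karpinski and W.~Schudy. Linear time approximation schemes for
the Gale--Berlekamp game and related minimization problems. In
\emph{Proc.\ STOC}, 2009. arXiv:0811.3244.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for
classification problems with pairwise relationships: metric labeling and
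Markov random fields. \emph{J.\ ACM}, 49(5), 2002.

\bibitem{McG} D.~C.~McGarvey. A theorem on the construction of voting
paradoxes. \emph{Econometrica}, 21(4), 1953.

\bibitem{Pol} S.~Poljak. A note on stable sets and colorings of graphs.
\emph{Comment.\ Math.\ Univ.\ Carolin.}, 15(2), 1974.

\end{thebibliography}
\end{document}
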